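# Finding the Most Harmful Subset in Contrastive Learning Is Doubly Exponential in the Inverse Temperature under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions for contrastive learning score a group of text–image pairs both as positives and as negatives. They turn misalignment detection into a search for the best group to delete (Hu et al., 2024a). For a pointwise loss, this search is a sort. We study its worst-case cost for the CLIP loss. Given a batch of $n$ pairs at inverse temperature $\beta$, we ask for a deletion whose normalized first-order score is within $\epsilon n$ of the best.

Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), for every sufficiently small fixed $\epsilon$, no algorithm does this in time $\exp(c\,e^{\beta}/\epsilon)\,\mathrm{poly}(n)$. This holds even if the temperature is the only trainable parameter. Conversely, a randomized algorithm does it in time $\exp(Ce^{\beta}/\epsilon^2)\,\mathrm{poly}(n)$ whenever $n\ge Ce^{2\beta}/\epsilon^3$. Here $c,C$ are absolute constants. Under Gap-ETH and at such a fixed accuracy, polynomial time therefore ends at $\beta=\log\log n+O(1)$.

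At $\beta=\log n$, the hardness extends to exact retraining of a strongly convex one-parameter model. For $\beta\ge5\log n$, it is NP-hard to tell whether any deletion has a positive score.

## 1 Introduction

Contrastive models such as CLIP (Radford et al., 2021) are trained on web data, in which many captions do not match their images. Influence functions (Koh & Liang, 2017) offer a way to locate such pairs without retraining. Hu et al. (2024a) adapted them to the contrastive loss by separating the role of a pair as a positive from its role as a negative. They pose misalignment detection as the optimization of the resulting score over subsets of the training data (their Remark 5.2). Their experiments rank pairs one at a time, and they do not solve the subset problem.

For a pointwise loss, ranking loses nothing, because the first-order score of a set is the sum of its members' scores. For the contrastive loss it is not clear how well any method can do, for three reasons. (i) The score is not additive even at first order, since each deletion renormalizes every softmax in the batch. (ii) The interactions are not arbitrary. They come from unit vectors and a single temperature, so the hardness of general quadratic selection does not transfer. (iii) Softmax weights can differ by a factor $e^{2\beta}$, and which negatives matter depends on the unknown solution.

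We show that the cost of the search is governed by $e^{\beta}$. Our contributions are as follows.

- **Lower bound.** Under Gap-ETH, for every small fixed $\epsilon$, additive error $\epsilon n$ cannot be achieved in time $\exp(c\,e^{\beta}/\epsilon)\,\mathrm{poly}(n)$ (Theorem 4.2). The hard instances are mislabeled classification data with frozen encoders.
- **Matching algorithm.** Time $\exp(Ce^{\beta}/\epsilon^2)\,\mathrm{poly}(n)$ suffices for any deletion budget when $n\ge Ce^{2\beta}/\epsilon^3$. For smaller $n$, the exponent grows by a factor $O(\sqrt\beta+\log(e/\epsilon))$ (Theorem 5.4). At small fixed accuracy and under Gap-ETH, this locates the polynomial-time threshold up to an additive constant in $\beta$ (Corollary 6.1).
- **Retraining and certification.** At $\beta=\log n$, the search remains NP-hard when exact retraining replaces the score (Theorem 6.2). For $\beta\ge5\log n$, it is NP-hard to obtain any positive fraction of the best score (Theorem 6.3).

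## 2 Related Work

**Contrastive Learning.** The closest work is Hu et al. (2024a), from which we take the problem. We use the finite-difference form of the score, as in the versatile influence function of Deng et al. (2024). Ki & Chung (2026) give a scalable per-pair score for CLIP, and Evans et al. (2024) select batches jointly with a sampling heuristic. We know of no earlier lower bound or approximation guarantee for optimizing contrastive influence over subsets.

**Influential Subsets.** Broderick et al. (2020) optimize the first-order score of a pointwise loss by sorting. Hu et al. (2024b) show that such rankings can fail in linear regression, and Moitra & Rohatgi (2022) prove conditional lower bounds for auditing least squares. Konrad & Kuschnig (2026) give an efficient algorithm when the effect of a deletion is a ratio. In the negative results, the difficulty comes from effects beyond first order. Ours is present at first order and with one parameter. Zhang et al. (2026) reduce Max-Cut to exact data selection under a pairwise utility with freely chosen coefficients. We also start from Max-Cut, but realize the interactions inside the CLIP loss, with a constant gap and an optimal dependence on temperature.

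**Approximation Schemes and Softmax Sketches.** Guessing statistics of the optimum, solving a linear program and rounding is the method of Arora et al. (1999) for dense constraint problems. Fotakis et al. (2016) study how its cost depends on density. Sums of softmax averages are also optimized in assortment problems, where the scheme of Désir et al. (2022) is exponential in the number of softmaxes. Here that number is $2n$.

The scale $e^\beta$ appears in attention coresets. Liberty et al. (2026) obtain size $\sqrt d\,e^{\beta+o(\beta)}/\epsilon$, and their space lower bound uses up to about $e^\beta/\epsilon$ nearly orthogonal keys. They and Chen et al. (2026) recenter the keys, and our Proposition 5.1 is a weighted form of that step. Enumerating such coresets would put $\log n$ and $d$ in the exponent. We avoid this by combining the second-moment sketch of Alon et al. (1999) with a Gaussian change of measure, as in the standard proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991).

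## 3 Preliminaries

**Contrastive Loss.** A batch has unit text embeddings $u_1,\dots,u_n$ and unit image embeddings $v_1,\dots,v_n$ in $\mathbb R^d$. Its logits are $S_{ij}=\beta\langle u_i,v_j\rangle$, where $\beta=1/\tau>0$. All of these may depend on the parameters $\theta$. If only the pairs in $K\subseteq[n]$ are kept, the loss is

$$L_K=\sum_{i\in K}\Big(\log\sum_{j\in K}e^{S_{ij}}+\log\sum_{j\in K}e^{S_{ji}}-2S_{ii}\Big).$$

Let $\hat\theta_K$ minimize $L_K+\frac\delta2\|\theta\|^2$. Write $\hat\theta=\hat\theta_{[n]}$, and let $H$ be the Hessian of the full objective at $\hat\theta$. We treat one batch, since the score below adds over batches.

**Influence Score.** Let $V$ be a validation loss and $g=H^{-1}\nabla V(\hat\theta)$. The first-order estimate of $\hat\theta_K-\hat\theta$ is $H^{-1}\nabla(L_{[n]}-L_K)(\hat\theta)$. The predicted decrease of $V$ is therefore

$$\mathrm{gain}(K)=F(K)-F([n]),\qquad F(K)=g^{\mathrm T}\nabla L_K(\hat\theta).$$

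Up to sign, this is the task-related influence score of Hu et al. (2024a), before they approximate $L_{[n]}-L_K$ by $\mathrm{Pos}+\mathrm{Neg}$. We keep the exact difference. Their printed $\mathrm{Neg}$ contains the reciprocals of the softmax probabilities that the Taylor expansion produces, and we make no claim about that formula.

Put $A_{ij}=g^{\mathrm T}\nabla S_{ij}$. By the product rule, $A_{ij}=\langle y_i,v_j\rangle+\langle u_i,y'_j\rangle$. Here $y_i$ is the derivative of $\beta u_i$ along $g$, and $y'_j$ is $\beta$ times the derivative of $v_j$. Rescale $g$ so that all $y_i,y'_j$ have norm at most $1/2$. Then $A_{ij}=\langle\bar u_i,\bar v_j\rangle$, where $\bar u_i=(\sqrt2y_i,u_i/\sqrt2)$ and $\bar v_j=(v_j/\sqrt2,\sqrt2y'_j)$ have norm at most one.

Each pair $i$ owns two *anchors* $\alpha$, and we write $i(\alpha)=i$. Its text anchor has weights $W_{\alpha j}=e^{S_{ij}}$ and values $A_{\alpha j}=A_{ij}$. Its image anchor has $W_{\alpha j}=e^{S_{ji}}$ and $A_{\alpha j}=A_{ji}$. For $x\in[0,1]^n$, define

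$$Z_\alpha(x)=\sum_jx_jW_{\alpha j},\qquad N_\alpha(x)=\sum_jx_jW_{\alpha j}A_{\alpha j},\qquad m_\alpha(x)=\frac{N_\alpha(x)}{Z_\alpha(x)}.$$

We identify sets with their indicator vectors. Differentiating $L_K$ gives

$$F(K)=\sum_{\alpha:\,i(\alpha)\in K}\big(m_\alpha(K)-A_{i(\alpha)i(\alpha)}\big).\tag{1}$$

**Definition 3.1 (Misalignment detection).** An instance consists of $\beta>0$, unit vectors $u_i,v_i$, vectors $\bar u_i,\bar v_i$ of norm at most one, and a budget $k\in\{0,\dots,n\}$. Define $F$ by (1) with $A_{ij}=\langle\bar u_i,\bar v_j\rangle$, and let $\mathrm{OPT}=\max_{|K|\ge n-k}F(K)$. An *$\epsilon$-solution* is a set $K$ with $|K|\ge n-k$ and $F(K)\ge\mathrm{OPT}-\epsilon n$. An instance is *temperature-only* if $A_{ij}=-\langle u_i,v_j\rangle$ and $k=n$.

Every temperature-only instance comes from a trained model. Freeze the encoders and let the inverse temperature be $\beta_0+\theta$, so that training is strongly convex in the scalar $\theta$. With $\beta_0=\beta+\delta^{-1}\partial_\beta L_{[n]}$, the trained inverse temperature is $\beta$. The loss of a validation batch of orthonormal, perfectly aligned pairs decreases in $\theta$. Hence $g<0$, which gives the stated $A$ up to scale.

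**Complexity Assumption.** Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. We assume it for randomized algorithms.

Write $\mathrm{mc}(G)$ for the maximum cut size of a graph $G$. The PCP theorem (Arora et al., 1998) and the linear-size reductions of Papadimitriou & Yannakakis (1991) and Alimonti & Kann (2000) give the following standard fact.

**Fact 3.2.** There are $\gamma,c_0\in(0,1)$ with the following property. Given a simple graph $G$ with $M$ edges and maximum degree three, and $T\in[M/2,M]$, it is NP-hard to distinguish $\mathrm{mc}(G)\ge T+\gamma M$ from $\mathrm{mc}(G)\le T-\gamma M$. Under Gap-ETH, no randomized algorithm does so in time $O(e^{c_0M})$.

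Logarithms are natural, and randomized algorithms succeed with probability at least $2/3$. The notation $\mathrm{poly}(n)$ includes polynomial dependence on the dimension of the input vectors. In the upper bound, arithmetic, exponentials and Gaussian draws have unit cost, and linear programs take polynomial time. Constants in $O(\cdot)$ are absolute unless $\epsilon$ has been fixed.

## 4 A Lower Bound for Misalignment Detection

### 4.1 Misaligned Pairs as Arcs

View a pair with a caption of class $a$ and an image of class $b$ as an arc $a\to b$. Its caption has a hard negative exactly when some kept arc enters $a$. Its image has one exactly when some kept arc leaves $b$. A set of arcs without hard negatives therefore lies in a directed cut.

Let $G$ be a simple graph with $M$ edges and maximum degree three. Its *arc batch* has $t$ copies of both orientations of every edge, so $n=2Mt$. The entries for caption $i$ and image $j$ depend only on their classes:

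| Classes | $S_{ij}$ | $A_{ij}$ |
|---|---|---|
| equal | $s_1$ | $-1$ |
| adjacent | $s_2$ | $-\rho$ |
| otherwise | $0$ | $0$ |

**Proposition 4.1.** Suppose that $0<\rho\le1/4$, $e^{s_1}\ge12\rho M$ and $1\le e^{s_2}\le M/9$.

1. From any $K$, one can compute in polynomial time a cut of $G$ of size at least $F(K)/(2\rho t)$.
2. Some $K$ has $F(K)\ge2\rho t\,\big(\mathrm{mc}(G)-9e^{s_2}\big)$.

The proofs for this section are in Appendix B.

### 4.2 Dependence on the Temperature

An arc batch with $s_1=\beta$ and $s_2=\rho\beta$ can be realized as a temperature-only instance. Taking $\rho$ proportional to $\epsilon$ lets it encode a graph with $\Theta(e^\beta/\epsilon)$ edges. Set $\epsilon_0=\gamma/8$.

**Theorem 4.2.** Assume Gap-ETH. There is an absolute constant $c>0$ such that the following hold for temperature-only instances.

1. For each fixed $\epsilon\in(0,\epsilon_0]$, no randomized algorithm finds an $\epsilon$-solution in time $\exp(c\,e^\beta/\epsilon)\,\mathrm{poly}(n)$. This remains true under the promise $n\ge e^{3\beta}$.
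2. For any efficiently computable $\beta(n)\in[\log n,5\log n]$, no randomized algorithm finds an $\epsilon_0$-solution at $\beta=\beta(n)$ in time $O(e^{cn})$.

The task in part 2 is NP-hard without assuming Gap-ETH.

**Remark 4.3.** High dimension and high precision are not the source of the hardness. In a temperature-only instance, changing every cosine by at most $\nu\le1/\beta$ changes each softmax probability by a factor within $e^{\pm2\beta\nu}$. So $F$ changes by $O((1+\beta)\nu n)$. Apply the Johnson–Lindenstrauss lemma to the $O(M)$ class embeddings, with $\nu$ a small multiple of $\epsilon/(1+\beta)$. For fixed $\epsilon$, the Gap-ETH bounds then hold in dimension $O(\beta^3)$, with smaller $c$ and $\epsilon_0$.

## 5 A Matching Algorithm

The algorithm treats the two roles of a pair differently. It guesses the combined effect of the optimal set as negatives. Given that guess, the contribution of each pair as a positive is linear. The full procedure is in Appendix A, and the proofs are in Appendix C.

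### 5.1 Centering the Negatives

We first express every softmax normalizer through a Gaussian kernel density. The density is at least one at every anchor, and the kernel is at most $e^\beta$.

**Proposition 5.1.** Let $K\ne\emptyset$. There are a vector $z$ with $\|z\|\le1$, a probability vector $\pi$ on $K$, and $D\in[e^{-\beta},ne^{2\beta}]$ with the following property. Put

$$R=e^{\beta-\beta\|z\|^2/2},\qquad \kappa_{ij}=R\,e^{-\beta\|u_i+z-v_j\|^2/2}.$$

Then, for all $i\in[n]$ and $j\in K$,

$$e^{S_{ij}}=D\,e^{\beta\langle u_i,z\rangle}\pi_j\kappa_{ij},\qquad f_i:=\sum_{j\in K}\pi_j\kappa_{ij}\ge1,\qquad \pi_j\le\frac{e^{2\beta\|z\|}}{|K|}.$$

The same holds with texts and images exchanged.

### 5.2 Guessing the Influence as Negatives

A *profile* assigns numbers $\hat Z_\alpha>0$ and $\hat m_\alpha$ to every anchor. Its residuals are the convex functions

$$r_\alpha(x)=\Big|\frac{Z_\alpha(x)}{\hat Z_\alpha}-1\Big|+\Big|\frac{N_\alpha(x)}{\hat Z_\alpha}-\hat m_\alpha\Big|.$$

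**Proposition 5.2.** Let $0<\eta\le1/4$. One can sample a profile in time $\mathrm{poly}(n,1/\eta)$ so that the following holds. For every fixed nonempty $K$, with probability at least $\exp(-O(e^\beta/\eta^2))/\log^2(2n)$,

$$\sum_\alpha r_\alpha(K)=O(\eta n)\qquad\text{and}\qquad\sum_\alpha\big(Z_\alpha(K)/\hat Z_\alpha\big)^2=O(n).\tag{2}$$

The sampler draws Gaussian noise whose law does not depend on $K$. The proof shows that a sketch of $K$ can be planted in this noise at a relative entropy cost of $O(e^\beta/\eta^2)$.

### 5.3 Optimizing the Influence as Positives

Call $j\in K$ *heavy* for $K$ if $W_{\alpha j}>\eta^2Z_\alpha(K)$ for some anchor $\alpha$. Heavy pairs cannot be rounded at random, so they are guessed as well.

**Proposition 5.3.** There is a randomized polynomial-time procedure that takes a profile and a set $B\subseteq[n]$, and returns a set $X$ with $|X|\ge n-k$. Suppose that $|K|\ge n-k$, that $K$ satisfies (2), and that $B$ is the set of heavy pairs of $K$. Then $\mathbb E F(X)\ge F(K)-O(\eta n)$.

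**Theorem 5.4.** There is an absolute constant $C$ such that, for every $\epsilon\in(0,1)$, a randomized algorithm finds an $\epsilon$-solution in time

$$\exp\!\big(Ce^\beta/\epsilon^2\big)\,\mathrm{poly}(n)\qquad\text{if } n\ge Ce^{2\beta}/\epsilon^3.$$

For arbitrary $n$, it does so in time

$$\exp\!\Big(Ce^\beta\epsilon^{-2}\big(\sqrt\beta+\log(e/\epsilon)\big)\Big)\,\mathrm{poly}(n).$$

For fixed $\epsilon\le\epsilon_0$ and large $\beta$, the promise $n\ge e^{3\beta}$ of Theorem 4.2 implies the condition of the first bound. Under Gap-ETH, the optimal running time on batches that meet this condition is thus $2^{\Theta(e^\beta)}\mathrm{poly}(n)$.

## 6 Applications

The proofs for this section are in Appendix D.

### 6.1 The Polynomial-Time Threshold

**Corollary 6.1.** Fix $\epsilon\in(0,\epsilon_0]$ and consider the instances with $\beta\le b(n)$. If $b(n)\le\log\log n+O(1)$, an $\epsilon$-solution can be found in randomized polynomial time. If $b(n)-\log\log n\to\infty$, this is impossible under Gap-ETH.

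### 6.2 Exact Retraining

A more accurate influence estimate cannot remove the hardness, because the hardness also holds for the quantity being estimated.

**Theorem 6.2.** Fix $\lambda\ge4/\epsilon_0$. Consider frozen encoders with inverse temperature $\log n+\theta$ and regularization $\delta=\lambda n$. Let $V$ be the mean loss per anchor on $n+1$ orthonormal, perfectly aligned pairs. It is NP-hard to find $K$ with

$$V(\hat\theta_K)\le\min_{K'\subseteq[n]}V(\hat\theta_{K'})+\frac{\epsilon_0}{8\lambda}.$$

Under Gap-ETH, this takes time $e^{\Omega(n)}$.

On the hard instances, the first-order formula $\log2-F(K)/(2\delta)$, with $F$ computed at $\beta=\log n$, predicts every retrained loss to within $O(\lambda^{-2})$. For a convex pointwise loss with bounded first and second derivatives, the same calculation has an additive $F$. Sorting then achieves error $O(\lambda^{-2})$. For the contrastive loss, error $\epsilon_0/(8\lambda)$ is already hard.

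### 6.3 Certifying a Clean Batch

One might ask only whether a batch contains any harmful subset. At low temperature, this is hard too.

**Theorem 6.3.** Let $\beta=\beta(n)\ge5\log n$ be efficiently computable, and let $k=n$. It is NP-hard to distinguish the following cases, and under Gap-ETH this takes time $e^{\Omega(n)}$:

1. Every $K\ne[n]$ has $\mathrm{gain}(K)<0$.
2. Some $K$ has $\mathrm{gain}(K)\ge\gamma n/50$.

This holds even when $g$ moves only the text embeddings. In particular, it is NP-hard to guarantee any positive fraction of the best gain.

## 7 Conclusion

Accounting for negatives changes the search for a harmful subset from a sort into a problem of cost $2^{\Theta(e^\beta)}\mathrm{poly}(n)$. This statement is for small fixed accuracy, for batches with $n\ge Ce^{2\beta}/\epsilon^3$, and under Gap-ETH.

Two gaps remain. The exponents differ by a factor $1/\epsilon$. At fixed accuracy, our algorithm also loses a factor $\sqrt\beta$ in the exponent when $n$ lies between about $e^\beta$ and $e^{2\beta}$; below that range, exhaustive search suffices. The upper bound concerns the first-order score and gives no guarantee for retraining a general network. The lower bounds are worst-case and use batches in which every pair is misaligned.

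## 8 Impact Statement

This work is theoretical. It indicates that an efficient audit that finds no harmful subset does not, without further assumptions on the data, establish that none exists.

## A Algorithm

**Algorithm 1 (one trial).** The input is an instance and $\eta\in(0,1/4]$. Put $q=\lceil\eta^{-2}\rceil$ and $\psi(y)=\max(y-1,y/2)$.

1. Let $\Sigma_{ii'}=e^{-\beta\|u_i-u_{i'}\|^2/4}$ and $\Sigma'_{ii'}=\Sigma_{ii'}\langle\bar u_i,\bar u_{i'}\rangle$. Independently draw
   - $Y^{1},\dots,Y^{q}\sim\mathcal N(0,\Sigma)$ and $\tilde Y^{1},\dots,\tilde Y^{q}\sim\mathcal N(0,\Sigma')$;
   - $\hat z\sim\mathcal N(0,\eta^2I_d)$;
   - $\log\hat D$ uniformly from $[-\beta-1,\ \log n+2\beta+1]$.
2. For the text anchor $\alpha$ of each pair $i$, set
$$\hat f_i=\psi\Big(\frac1q\sum_{l}(Y^l_i)^2\Big),\qquad\hat Z_\alpha=\hat D\,e^{\langle u_i,\hat z\rangle}\hat f_i,\qquad\hat m_\alpha=\frac1{q\hat f_i}\sum_lY_i^l\tilde Y_i^l.$$
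3. Repeat steps 1–2 independently for the image anchors, using $v_i,\bar v_i$ in place of $u_i,\bar u_i$.
4. Draw $B_1,B_2\subseteq[n]$ independently. For each, choose a uniform size in $\{0,\dots,n\}$ and then a uniform set of that size. Put $B=B_1\cup B_2$.
5. By linear programming, maximize the concave piecewise linear function
$$\Gamma(x)=\sum_\alpha\Big[x_{i(\alpha)}\big(\hat m_\alpha-A_{i(\alpha)i(\alpha)}\big)-r_\alpha(x)-\frac1\eta\sum_{j\notin B}x_j\frac{W_{\alpha j}^2}{\hat Z_\alpha^2}\Big]$$
over $x\in[0,1]^n$, subject to $\sum_jx_j\ge n-k$ and $x_j=1$ for $j\in B$.
6. Round the maximizer to a set $X$ by dependent rounding, and return $X$.

Dependent rounding (Gandhi et al., 2006) produces, in polynomial time, a random $X\in\{0,1\}^n$ with $\mathbb EX=x$, $\sum_jX_j\ge\lfloor\sum_jx_j\rfloor$, and $\mathrm{Cov}(X_j,X_{j'})\le0$ for $j\ne j'$.

## B Proofs of the Lower Bound

### B.1 Proof of Proposition 4.1

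Assume $K\ne\emptyset$, since $F(\emptyset)=0$. Let $x_{ab}\in[0,1]$ be the kept fraction of the copies of $a\to b$. Define

$$I_a=\sum_bx_{ba}\le3,\qquad O_a=\sum_bx_{ab}\le3,\qquad J_a=\sum_{b\sim a}I_b\le9,\qquad|x|=\sum_{a,b} x_{ab}\le2M.$$

A text anchor of class $a$ has $m_\alpha(K)=-\mu_a$, where

$$\mu_a=\frac{e^{s_1}I_a+\rho e^{s_2}J_a}{e^{s_1}I_a+e^{s_2}J_a+|x|-I_a-J_a}.$$

An image anchor of class $b$ has $m_\alpha(K)=-\mu'_b$, given by the same formula with $O$ in place of $I$ throughout. Every pair has $A_{ii}=-\rho$. Hence

$$F(K)=t\sum_{a\to b}x_{ab}\,(2\rho-\mu_a-\mu'_b).\tag{3}$$

**Step 1: from a set to a cut.** We have $e^{s_2}J_a+|x|\le3M$ and $4\rho I_a\le3$. Therefore

$$\mu_a\ge\frac{e^{s_1}I_a}{e^{s_1}I_a+3M}\ge\frac{4\rho I_a}{4\rho I_a+1}\ge\rho I_a.$$

Likewise $\mu'_b\ge\rho O_b$. Substituting into (3) gives

$$F(K)\le2\rho t\,\Psi(x),\qquad\Psi(x)=|x|-\sum_aI_aO_a.$$

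Since $G$ has no loops, $\Psi$ is affine in each coordinate. We can thus round the coordinates to $\{0,1\}$, one at a time, without decreasing $\Psi$.

For the resulting set of arcs, $\sum_aI_aO_a$ counts the ordered pairs of consecutive arcs. Remove one arc from each such pair. At least $\Psi(x)$ arcs remain, and no vertex is both a head and a tail. These arcs are distinct edges of the cut between the tails and all other vertices.

**Step 2: from a cut to a set.** Let $(U,U^c)$ be a maximum cut, and keep all copies of the arcs from $U$ to $U^c$. Then $|x|=\mathrm{mc}(G)$, and $I_a=0$ for $a\in U$. For such $a$, the denominator of $\mu_a$ is at least $|x|$, so $\mu_a\le9\rho e^{s_2}/|x|$. The same bound holds for $\mu'_b$ with $b\in U^c$. Now (3) gives part 2. ∎

### B.2 Proof of Theorem 4.2

Take $(G,T)$ from Fact 3.2, with $M$ large and no isolated vertices. Using orthonormal vectors indexed by the vertices and edges, put

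$$w_a=\sqrt{1-\rho\deg a}\;\mathbf e_a+\sqrt\rho\sum_{b\sim a}\mathbf e_{\{a,b\}}.$$

Then $\langle w_a,w_b\rangle$ equals $1$, $\rho$ or $0$ according as $a,b$ are equal, adjacent or neither. Give each copy of $a\to b$ the embeddings $(u,v)=(w_a,w_b)$. The resulting temperature-only instance is the arc batch with $s_1=\beta$ and $s_2=\rho\beta$.

Set $\rho=\epsilon/\gamma\le1/8$, and suppose that

$$e^\beta\ge12\rho M\qquad\text{and}\qquad e^{\rho\beta}=o(M).\tag{4}$$

By Proposition 4.1, an $\epsilon$-solution yields a cut of size at least

$$\mathrm{mc}(G)-9e^{\rho\beta}-\frac{\epsilon n}{2\rho t}=\mathrm{mc}(G)-\gamma M-o(M).$$

If $\mathrm{mc}(G)\ge T+\gamma M$, this cut is larger than $T-\gamma M$. So its size distinguishes the two cases of Fact 3.2.

For part 1, take $e^\beta=12\rho M$ and $t=2M^2$. Then (4) holds, and $n=4M^3\ge e^{3\beta}$. Also $e^\beta/\epsilon=12M/\gamma$. With $c=\gamma c_0/24$, the assumed algorithm runs in time $e^{c_0M/2}\mathrm{poly}(M)$, which contradicts Fact 3.2.

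For part 2, take $\epsilon=\epsilon_0$ and $t=1$, so $\rho=1/8$ and $n=2M$. Then $e^\beta\ge2M$ and $e^{\rho\beta}\le n^{5/8}$, so (4) holds. The reduction takes polynomial time, and $2c<c_0$. ∎

## C Proofs of the Upper Bound

### C.1 Proof of Proposition 5.1

Let $z$ minimize the strongly convex function

$$z\mapsto\frac1\beta\log\sum_{j\in K}e^{-\beta\langle z,v_j\rangle}+\frac12\|z\|^2,$$

and let $\pi_j\propto e^{-\beta\langle z,v_j\rangle}$ on $K$. The first-order condition is $z=\sum_j\pi_jv_j$, so $\|z\|\le1$. The bound on $\pi_j$ follows from $|\langle z,v_j\rangle|\le\|z\|$.

Because $u_i$ and $v_j$ are unit vectors,

$$\langle u_i+z,\,v_j-z\rangle=1-\tfrac12\|z\|^2-\tfrac12\|u_i+z-v_j\|^2.$$

Hence $\kappa_{ij}=e^{\beta\langle u_i+z,v_j-z\rangle}$. This exponent has mean zero under $\pi$, so Jensen's inequality gives $f_i\ge1$. Expanding the exponent gives the factorization of $e^{S_{ij}}$, with

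$$D=e^{\beta\|z\|^2}\sum_{j\in K}e^{-\beta\langle z,v_j\rangle}\in[e^{-\beta},ne^{2\beta}].\qquad∎$$

### C.2 Proof of Proposition 5.2

The sampler is steps 1–3 of Algorithm 1. We describe the text anchors; the image anchors are handled independently in the same way. Fix $K$, and take $z,\pi,D,R,\kappa,f$ from Proposition 5.1. For the text anchor $\alpha$ of pair $i$,

$$Z_\alpha(K)=De^{\beta\langle u_i,z\rangle}f_i,\qquad f_i\,m_\alpha(K)=\sum_{j\in K}\pi_j\kappa_{ij}A_{ij}.\tag{5}$$

The event that $|\log(\hat D/D)|\le\eta$ for both modalities has probability $\big(2\eta/(\log n+3\beta+2)\big)^2$. Fix any such values of $\hat D$, and let $P$ be the law of the Gaussian draws.

**Step 1: a planted law.** Define a law $Q$ by drawing from $P$ and then shifting. With independent standard Gaussians $\xi_j^l$, the shifts are

$$Y_i^l\mapsto Y_i^l+\sum_{j\in K}\xi_j^l\sqrt{\pi_j\kappa_{ij}},\qquad\tilde Y_i^l\mapsto\tilde Y_i^l+\sum_{j\in K}\xi_j^l\sqrt{\pi_j\kappa_{ij}}\,A_{ij},\qquad\hat z\mapsto\hat z+\beta z.$$

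Let $\phi$ be a feature map with $\langle\phi(y),\phi(y')\rangle=e^{-\beta\|y-y'\|^2/4}$. We use it at finitely many points, so we may take it to be finite-dimensional. Under $P$ we can write

$$Y_i^l=\langle\phi(u_i),\Xi^l\rangle,\qquad\tilde Y_i^l=\langle\phi(u_i)\otimes\bar u_i,\tilde\Xi^l\rangle,$$

with independent standard Gaussian vectors $\Xi^l,\tilde\Xi^l$. Since $\sqrt{\kappa_{ij}}=\sqrt R\,\langle\phi(u_i),\phi(v_j-z)\rangle$, the shifts above result from adding

$$w^l=\sum_j\xi_j^l\sqrt{R\pi_j}\,\phi(v_j-z)\qquad\text{and}\qquad\tilde w^l=\sum_j\xi_j^l\sqrt{R\pi_j}\,\phi(v_j-z)\otimes\bar v_j$$

to $\Xi^l$ and $\tilde\Xi^l$. These vectors satisfy $\mathbb E\|w^l\|^2=R\le e^\beta$ and $\mathbb E\|\tilde w^l\|^2\le R$.

Shifting a standard Gaussian by $w$ costs relative entropy $\|w\|^2/2$. We apply convexity of relative entropy in the mixture over $\xi$, and then data processing. Summing over both modalities gives

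$$\mathrm{KL}(Q\|P)\le2qe^\beta+\beta^2/\eta^2\le5e^\beta/\eta^2.\tag{6}$$

The last step uses $q\le2/\eta^2$ and $\beta^2\le e^\beta$.

**Step 2: accuracy under $Q$.** Fix a text anchor, drop its indices, and write $m=m_\alpha(K)$. Under $Q$, the pairs $(Y^l,\tilde Y^l)$ are independent centered Gaussian vectors. By (5),

$$\mathbb E(Y^l)^2=f+1,\qquad\mathbb E(\tilde Y^l)^2\le f+1,\qquad\mathbb E\,Y^l\tilde Y^l=fm.$$

Thus $\hat f=\psi((f+1)\chi)$, where $q\chi$ is chi-squared with $q\ge16$ degrees of freedom.

We have $\psi(f+1)=f$ because $f\ge1$. Also, $\log\psi(y)$ is 2-Lipschitz in $\log y$. So $f/\hat f$ lies between $\chi^2$ and $\chi^{-2}$. The chi-squared moment formula gives $\mathbb E\chi^s=1+O(1/q)$ for $s\in\{\pm2,\pm4\}$. It follows that

$$\mathbb E(f/\hat f-1)^2\le\mathbb E(\chi^2-1)^2+\mathbb E(\chi^{-2}-1)^2=O(\eta^2).$$

By (5),

$$\omega:=\frac{Z_\alpha(K)}{\hat Z_\alpha}=\frac D{\hat D}\cdot e^{-\langle u_i,\hat z-\beta z\rangle}\cdot\frac f{\hat f}.$$

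Under $Q$, the exponent in the middle factor has law $\mathcal N(0,\eta^2)$. The three factors are independent, and each is within $O(\eta)$ of $1$ in $L^2$. Hence $\mathbb E(\omega-1)^2=O(\eta^2)$.

Next, $\bar m=(qf)^{-1}\sum_lY^l\tilde Y^l$ has mean $m$. By the Gaussian fourth-moment formula, its variance is at most $2(f+1)^2/(qf^2)\le8\eta^2$. Since $\hat m=(f/\hat f)\bar m$ and $|m|\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E|\hat m-m|\le\mathbb E\big[(f/\hat f)\,|\bar m-m|\big]+\mathbb E|f/\hat f-1|=O(\eta).$$

Finally,

$$r_\alpha(K)=|\omega-1|+|\omega m-\hat m|\le2|\omega-1|+|m-\hat m|.$$

So every anchor has $\mathbb E\,r_\alpha(K)=O(\eta)$ and $\mathbb E\,\omega^2=O(1)$. By Markov's inequality, the event $\mathcal E$ in (2), with suitable absolute constants, has $Q(\mathcal E)\ge1/2$.

**Step 3: back to $P$.** Data processing gives

$$\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\log\frac1{P(\mathcal E)}-\log2.$$

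With (6), this yields $P(\mathcal E)\ge\frac14\exp(-10e^\beta/\eta^2)$. Multiplying by the probability that both values of $\hat D$ are accurate proves the claim. ∎

### C.3 Proof of Proposition 5.3

The procedure is steps 5–6 of Algorithm 1. Its output is feasible because $n-k$ is an integer. Whenever $Z_\alpha>0$, we have

$$m_\alpha-\hat m_\alpha=m_\alpha\big(1-Z_\alpha/\hat Z_\alpha\big)+\big(N_\alpha/\hat Z_\alpha-\hat m_\alpha\big).$$

Since $|m_\alpha|\le1$, this gives

$$|m_\alpha(x)-\hat m_\alpha|\le r_\alpha(x).\tag{7}$$

**Step 1: the value of the program.** The set $K$ is feasible for the program. The pairs in $K\setminus B$ are not heavy, so $\sum_{j\in K\setminus B}W_{\alpha j}^2\le\eta^2Z_\alpha(K)^2$. By (7) and (2), the maximizer $x$ satisfies

$$\Gamma(x)\ge\Gamma(K)\ge F(K)-2\sum_\alpha r_\alpha(K)-\eta\sum_\alpha\frac{Z_\alpha(K)^2}{\hat Z_\alpha^2}\ge F(K)-O(\eta n).$$

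**Step 2: rounding.** Put $\sigma_\alpha^2=\sum_{j\notin B}x_jW_{\alpha j}^2/\hat Z_\alpha^2$. The coordinates of $X$ in $B$ are constant, and all pairwise covariances are nonpositive. So any linear form in $X$ whose $j$-th coefficient lies in $[0,W_{\alpha j}/\hat Z_\alpha]$ has variance at most $\sigma_\alpha^2$.

The ratio $Z_\alpha(X)/\hat Z_\alpha$ is such a form, and $N_\alpha(X)/\hat Z_\alpha$ is a difference of two such forms. Therefore

$$\mathbb E\,r_\alpha(X)\le r_\alpha(x)+3\sigma_\alpha\le r_\alpha(x)+\frac{\sigma_\alpha^2}\eta+\frac{9\eta}4.$$

Applying (7) to $X$ and summing over the $2n$ anchors,

$$\mathbb EF(X)\ge\sum_\alpha\Big[x_{i(\alpha)}\big(\hat m_\alpha-A_{i(\alpha)i(\alpha)}\big)-\mathbb E\,r_\alpha(X)\Big]\ge\Gamma(x)-\tfrac92\eta n.\qquad∎$$

### C.4 Proof of Theorem 5.4

Let $\eta$ be a sufficiently small constant multiple of $\epsilon$. Run independent trials of Algorithm 1, add one arbitrary set of size $n-k$ to their outputs, and return the candidate with the largest $F$.

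Let $K$ be optimal. By (1), every set $K'$ has $|F(K')|\le4|K'|$. If $|K|<\eta n$, then $n-k<\eta n$, and the arbitrary candidate is within $8\eta n$ of $\mathrm{OPT}$. So assume $|K|\ge\eta n$.

Let $B_1^*$ and $B_2^*$ be the pairs of $K$ that are heavy through a text anchor and through an image anchor, respectively. Suppose that a trial satisfies (2) and draws $B_1=B_1^*$ and $B_2=B_2^*$. Apply Proposition 5.3, and then Markov's inequality to $\mathrm{OPT}-F(X)\ge0$. The trial returns an $\epsilon$-solution with conditional probability at least $1/2$. Each trial therefore succeeds with probability at least

$$\frac{\exp(-O(e^\beta/\eta^2))}{(n+1)^2\log^2(2n)}\binom n{|B_1^*|}^{-1}\binom n{|B_2^*|}^{-1}.\tag{8}$$

**Large batches.** We always have $W_{\alpha j}/Z_\alpha(K)\le e^{2\beta}/|K|$. If $n\ge e^{2\beta}/\eta^3$, no pair is heavy, and both binomial coefficients equal one.

**Arbitrary batches.** By Proposition 5.1, a text anchor has

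$$W_{\alpha j}/Z_\alpha(K)=\pi_j\kappa_{ij}/f_i\le R\pi_j.$$

Put $h=R/\eta^2$. Every $j\in B_1^*$ has $\pi_j>1/h$, so $|B_1^*|\le h$. If $B_1^*$ is nonempty, the bound on $\pi_j$ also gives $n/h\le e^{2\beta\|z\|}/\eta$. In that case

$$\log\binom n{|B_1^*|}\le h\log\big(e\max(1,n/h)\big)\le\frac{e^\beta}{\eta^2}\,e^{-\beta\|z\|^2/2}\Big(2\beta\|z\|+\log\frac e\eta\Big)\le\frac{e^\beta}{\eta^2}\Big(2\sqrt\beta+\log\frac e\eta\Big).$$

The same bound holds for $B_2^*$.

In each regime, we use a number of trials equal to twice the reciprocal of the resulting lower bound on (8). ∎

## D Proofs of the Applications

### D.1 Proof of Corollary 6.1

If $b(n)\le\log\log n+O(1)$, then $e^\beta=O(\log n)$. The first bound of Theorem 5.4 applies for large $n$ and is polynomial.

Conversely, suppose that $b(n)-\log\log n\to\infty$ and that time $O(n^s)$ suffices, where $s\ge2$. Use the construction of Appendix B.2 with $e^\beta=12\rho M$. Choose $t$ so that $n=2Mt$ is within a factor two of $e^{c_0M/(2s)}$. Then $\log\log n=\log M-O(1)$, so $\beta\le b(n)$ for large $M$. The problem of Fact 3.2 is then solved in time $e^{c_0M/2}\mathrm{poly}(M)$, a contradiction. ∎

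### D.2 Proof of Theorem 6.2

Use the instances of Theorem 4.2(2) with $\beta=\log n$. Viewing $L_K$ as a function of $\theta$, we have $L_K'(0)=-F(K)$. All cosines lie in $[0,1]$, so $|F(K)|\le2n$. The second derivative $L_K''$ is a sum of at most $2n$ variances of cosines, so $0\le L_K''\le n/2$ everywhere.

The optimality condition and the mean value theorem give $\hat\theta_K=F(K)/(\delta+\ell_K)$ for some $\ell_K\in[0,n/2]$. Hence

$$|\hat\theta_K|\le2/\lambda\le1,\qquad|\delta\hat\theta_K-F(K)|\le n/\lambda.\tag{9}$$

The validation loss is

$$V(\theta)=\log\big(1+ne^{-\log n-\theta}\big)=\log(1+e^{-\theta}).$$

Together with (9), this gives $V(\hat\theta_K)=\log2-F(K)/(2\delta)+O(\lambda^{-2})$, the expansion quoted in Section 6.2.

On $[-1,1]$ we have $V'\le-1/4$. A set $K$ as in the theorem therefore has $\hat\theta_K\ge\max_{K'}\hat\theta_{K'}-\epsilon_0/(2\lambda)$. By (9),

$$F(K)\ge\mathrm{OPT}-\frac{2n}\lambda-\frac{\epsilon_0n}2\ge\mathrm{OPT}-\epsilon_0n.$$

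So $K$ is an $\epsilon_0$-solution, and Theorem 4.2(2) applies. ∎

### D.3 Proof of Theorem 6.3

We add one pair $\star$ that dominates the softmax of every other pair for as long as it is kept. Take $(G,T)$ from Fact 3.2, with $M$ large and no isolated vertices. Use one copy of each arc, so $n=2M+1$. Set $\rho=1/8$ and $\sigma=\rho T/(2M)\in[1/32,1/16]$.

**Step 1: the instance.** Let $\mathbf e_a$ (one per vertex) and $p_1,p_2,p_3$ be orthonormal. The arc $a\to b$ has embeddings $(u_a,v_b)$, and the extra pair has $(u_\star,v_\star)$, where

$$u_a=\tfrac12\mathbf e_a+\tfrac1{\sqrt2}p_1+\tfrac12p_3,\qquad v_b=\tfrac12\mathbf e_b+\tfrac{\sqrt3}2p_2,\qquad u_\star=\tfrac{\sqrt3}2p_2+\tfrac12p_3,\qquad v_\star=p_1.$$

Define

$$y_a=-2\mathbf e_a-2\rho\sum_{b\sim a}\mathbf e_b+(\sigma-\rho)p_1,\qquad y_\star=(\sigma-\rho)\big(p_1+\tfrac2{\sqrt3}p_2\big).$$

Replace each $y$ by $y-2\langle y,u\rangle p_3$, where $u$ is the corresponding text embedding. This changes no inner product with an image. It makes $y$ orthogonal to $u$, so $y/\beta$ is an admissible velocity for a unit text embedding at fixed temperature. The resulting vectors have norm at most $5$. Set $A_{ij}=\langle y_i,v_j\rangle$. We divide $A$ by $5$ at the end to meet Definition 3.1.

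On the arcs, this is the arc batch with $s_1=\beta/4$ and $s_2=0$. It satisfies the hypotheses of Proposition 4.1. Every entry of $A$ in the row or column of $\star$ equals $\sigma-\rho$.

**Step 2: sets containing $\star$.** The two anchors of $\star$ contribute zero to (1). Every other anchor has cosine at least $1/\sqrt2$ with $\star$, and at most $1/4$ with any arc. Its softmax mass off $\star$ is thus at most $ne^{-0.45\beta}\le n^{-5/4}$. Consequently,

$$F(K)=2\sigma(|K|-1)+O(n^{-1/4})\qquad\text{whenever }\star\in K.$$

In particular, $F([n])=2\rho T+o(1)$, and every proper subset containing $\star$ has negative gain.

**Step 3: sets avoiding $\star$.** By Proposition 4.1, the best such set has $F$ between $2\rho(\mathrm{mc}(G)-9)$ and $2\rho\,\mathrm{mc}(G)$.

If $\mathrm{mc}(G)\le T-\gamma M$, all these sets have negative gain, and case 1 holds. If $\mathrm{mc}(G)\ge T+\gamma M$, one of them has gain at least $\gamma M/4-O(1)$. After dividing $A$ by $5$, this gain is at least $\gamma n/50$ for large $M$, and case 2 holds. Since $n=2M+1$, Fact 3.2 gives both hardness claims.

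Finally, an algorithm that guarantees a positive fraction of the best gain must return $[n]$ in case 1 and a proper subset in case 2. It therefore distinguishes the two cases. ∎
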